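\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathcal{M}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\xs}{\overline{x}}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Nor}{Nor}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{The Optimal Sampling Density for Inferring\\ the Homology of the Boundary of a Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of a manifold with boundary carries information about two spaces: the manifold and its boundary.
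Wang and Wang (2018) showed that an offset of the sample recovers the homotopy type of the first at densities finer than $\delta/4$, where $\delta$ is a lower bound for the reach of both spaces.
We find the exact density needed to determine the homology of the second.
Among compact $C^2$ submanifolds of Euclidean space with both reaches at least $\delta$, an $\epsilon$-dense sample with noise at most $\sigma$ determines the integral homology of the boundary whenever $\epsilon+\sigma\le\delta$.
If $\epsilon+\sigma>\delta$, then in every dimension at least two and every codimension at least three, it need not determine even the number of boundary components.
More generally, the threshold is the smaller of the reach and half the width of the manifold, a quantity that remains positive for manifolds with corners.
The optimal bound is a statement of identifiability.
For noise-free samples of a connected manifold of known dimension, at the density used by Wang and Wang, we also give an explicit formula for the mod $2$ Betti numbers of the boundary.
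\end{abstract}

\tableofcontents

\section{Introduction}

A basic question in \emph{manifold learning} is how densely a shape must be sampled before the sample fixes its topology.
Niyogi et al.~\cite{NSW} gave a sufficient density for closed submanifolds, and Chazal et al.~\cite{CCL} gave one for a large class of compact sets.
Wang and Wang~\cite{WW} treated a manifold $\m$ with boundary.
They fix a number $\delta$ below both $\reach(\m)$ and $\reach(\partial\m)$, subject also to a condition on tangent projections.
They show that the $\epsilon$-offset of an $\epsilon/2$-dense sample deformation retracts to $\m$ when $\epsilon<\delta/2$.
Attali et al.~\cite{Tight} later found the optimal condition for offsets of sets of reach at least $\tau$.
For density $\epsilon$ and noise $\sigma$, it is $\epsilon+\sqrt2\,\sigma\le(\sqrt2-1)\tau$.

These results recover the homotopy type of $\m$, which says little about $\partial\m$.
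It does not distinguish an annulus from a M\"obius band, or a pair of pants from a punctured torus, and it does not give the dimension.
Accordingly, the reach of the boundary plays no role in~\cite{Tight}.
This raises the question of what the hypothesis of~\cite{WW} on the boundary allows one to infer, and at what density.

Earlier work on the boundary proceeds locally.
Dey et al.~\cite{DLRW} reconstruct densely sampled surfaces with boundary in $\R^3$.
Bendich et al.~\cite{BWM} and Mileyko~\cite{Mil} infer local homology, and \cite{Mil} treats manifolds with boundary in terms of the same two reaches.
Aamari et al.~\cite{AAL} detect points near the boundary and obtain minimax rates for estimating its position.
To our knowledge, the optimal density for inferring the homology of the boundary was not known.

In this paper we show that it is exactly $\delta$ (Theorem~\ref{main}).
First, we prove that two manifolds at Hausdorff distance less than $\delta$ have boundaries with the same integral homology (Theorem~\ref{stability}).
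Second, we construct pairs of manifolds that share a sample at any coarser density and have different numbers of boundary components (Theorem~\ref{lower}).
The first step cannot be carried out by projecting one boundary to the other, because the boundaries can be farther apart than their reach (Example~\ref{semicircles}).
We work instead with pairs of points.
Two distinct points of $\m$ can be pushed apart continuously until no projection to a nearby manifold can identify them.
This lets us compare the intersection pairings of the two manifolds, and these control the homology of the boundaries.

The only obstructions to pushing points apart are chords that are outward normal at both ends.
We call the infimum of their lengths the \emph{width}.
The curvature of the boundary does not enter, so our results also hold for manifolds with corners, for which \cite{WW} asks for a sampling condition.

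The tools are classical.
Double normals of convex bodies were studied by Kuiper~\cite{Kui}, and the related bottlenecks are used for sampling in~\cite{DEG}.
Pushing points apart is the basic step in the Morse theory of hard spheres~\cite{BBK}.
Characteristic classes were expressed through the Thom class by Thom~\cite{Thom}, and through the swap of two points by Wu~\cite{Wu}.
Our contribution is the stability theorem obtained by combining these tools, together with its optimality.

\paragraph{Result at a glance.}
Among compact manifolds of reach at least $\tau$ and width at least $\omega$, an $\epsilon$-dense sample with noise at most $\sigma$ determines the homology of the boundary if $\epsilon+\sigma\le\min\{\tau,\omega/2\}$.
It then also determines the dimension, the orientability and, for surfaces, the homeomorphism type.
In dimension at least two and codimension at least three, the inequality cannot be relaxed for any $\tau$ and $\omega$.
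In the setting of~\cite{WW}, the density $\delta/4$ can therefore be relaxed to $\delta$ for inferring the homology of both the manifold and its boundary, and in these dimensions no method can go further.

\section{Notations and preliminaries}

\subsection{Basics on manifolds of positive reach}

We write $B_r(p)$ for the open ball, $d(p,K)$ for the distance from a point to a set, and $d_H$ for the Hausdorff distance.
The \emph{reach} of a compact set $K\subset\R^N$ is the supremum of the numbers $r$ such that every $z$ with $d(z,K)<r$ has a unique nearest point $\pi_K(z)$ in $K$.
The empty set has infinite reach.
Let $\Tan(K,x)$ be the tangent cone at $x\in K$, and let
\[
\Nor(K,x)=\{v:\langle v,e\rangle\le0\text{ for all }e\in\Tan(K,x)\}.
\]
We use the following results of Federer~\cite[Theorems 4.8 and 4.18]{Fed}. The first three assume that $K$ has positive reach.
\begin{itemize}
\item[(F1)] The map $\pi_K$ is continuous on $\{z:d(z,K)<\reach(K)\}$.
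\item[(F2)] If $x\in K$ and $\|v\|<\reach(K)$, then $\pi_K(x+v)=x$ if and only if $v\in\Nor(K,x)$.
\item[(F3)] If $x,y\in K$ and $v\in\Nor(K,x)$, then $\langle v,y-x\rangle\le\|v\|\,\|y-x\|^2/(2\reach(K))$.
\item[(F4)] We have $\reach(K)\ge r>0$ if and only if $d(y-x,\Tan(K,x))\le\|y-x\|^2/(2r)$ for all $x,y\in K$.
\end{itemize}

A \emph{$k$-manifold} will mean a compact set $\m\subset\R^N$ that is a topological manifold of dimension $k\ge1$, possibly with boundary.
Its boundary as a manifold is $\partial\m$, and $\m^\circ=\m\setminus\partial\m$.
A \emph{double normal} is a pair of distinct points $x,y\in\m$ with
\[
x-y\in\Nor(\m,x)\qquad\text{and}\qquad y-x\in\Nor(\m,y).
\]
We let $\wid(\m)$ be the infimum of $\|x-y\|$ over all double normals.
For a convex body this is the usual minimal width.
The signs matter: a chord across a hole in a planar domain is not a double normal.
We set
\[
\theta(\m)=\min\{\reach(\m),\tfrac12\wid(\m)\}.
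\]

A finite set $\xs\subset\R^N$ is \emph{$\epsilon$-dense} in $\m$ if $d(p,\xs)<\epsilon$ for all $p\in\m$.
It is an \emph{$(\epsilon,\sigma)$-sample} of $\m$ if moreover $d(x,\m)\le\sigma$ for all $x\in\xs$.

\subsection{Pairs of points and the diagonal}

For $t\ge0$, let
\[
C_t(\m)=\{(x,y)\in\m\times\m:\|x-y\|>t\},\qquad D_t(\m)=(\m\times\m,\,C_t(\m)).
\]
The group $G=\Z/2$ acts on the pair $D_t(\m)$ by swapping the two points.

Let $\m$ be a connected $k$-manifold.
Shrinking along a collar shows that $D_0(\m^\circ)\to D_0(\m)$ is a homotopy equivalence of pairs.
The first projection $p_1$ makes $D_0(\m^\circ)$ a bundle of pairs with fiber $(\m^\circ,\m^\circ\setminus\{x\})$.
We use the Thom isomorphism and Poincar\'e--Lefschetz duality in the following forms; see~\cite[Chapter 6]{Spa} and~\cite[Chapter VIII]{Dold}, with the usual twisted coefficients when $\m$ is not orientable.
\begin{itemize}
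\item[(T1)] With $\Z/2$ coefficients, $H^i(D_0(\m))=0$ for $i<k$.
There is a class $u\in H^k(D_0(\m))$ that restricts to the generator on each fiber, and $\alpha\mapsto p_1^*\alpha\smile u$ is an isomorphism $H^i(\m)\to H^{k+i}(D_0(\m))$.
The Stiefel--Whitney classes are given by $\mathrm{Sq}^iu=p_1^*w_i(\m)\smile u$, and $w_1(\m)$ is the orientation character.
\item[(T2)] Let $n\ge2$, and let $\Or$ be the orientation system of $\m$ with fiber $\Z/n$.
We pull it back to $\m\times\m$ by the second projection.
Then
\[
H_k(D_0(\m);\Or)\cong\Z/n,\qquad H_j(\m,\partial\m;\Z/n)\cong H^{k-j}(\m;\Or).
\]
For $a\in H_j(\m;\Z/n)$ and $b\in H_{k-j}(\m;\Or)$, the \emph{intersection number} $a\cdot b$ is the image of $a\times b$ in $H_k(D_0(\m);\Or)$.
Up to sign, it is the value on $b$ of the class dual to the image of $a$ in $H_j(\m,\partial\m;\Z/n)$.
\end{itemize}

\section{The main results}

Our main theorem characterizes the sampling conditions under which the homology of the boundary can be inferred by any method.

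\begin{theorem}\label{main}
Let $k\ge2$, $N\ge k+3$, $\epsilon>0$ and $\sigma\ge0$. Consider either of the following classes of $k$-manifolds in $\R^N$:
\begin{itemize}
\item[(A)] the $C^2$ submanifolds with $\reach(\m)\ge\delta$ and $\reach(\partial\m)\ge\delta$, where $\delta>0$;
\item[(B)] the manifolds with $\reach(\m)\ge\tau$ and $\wid(\m)\ge\omega$, where $\tau,\omega>0$. In this case put $\delta=\min\{\tau,\omega/2\}$.
\end{itemize}
Then the following are equivalent.
\begin{itemize}
\item[(i)] $\epsilon+\sigma\le\delta$.
\item[(ii)] Any two members of the class with a common $(\epsilon,\sigma)$-sample have boundaries with isomorphic integral homology groups.
\item[(iii)] Any two members of the class with a common $(\epsilon,\sigma)$-sample have the same number of boundary components.
\end{itemize}
\end{theorem}

Theorem~\ref{main} follows from the next two theorems.
The first places no restriction on the dimensions or codimensions.

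\begin{theorem}\label{stability}
Let $\m,\m'\subset\R^N$ be manifolds of dimensions $k$ and $k'$ such that
\[
d_H(\m,\m')<\min\{\theta(\m),\theta(\m')\},
\]
and let $f=\pi_{\m'}|_{\m}$. Then:
\begin{itemize}
\item[(a)] $k=k'$, the map $f$ is a homotopy equivalence, and $f^*w_i(\m')=w_i(\m)$ for all $i$;
\item[(b)] $H_j(\partial\m;\Z)\cong H_j(\partial\m';\Z)$ for all $j$;
\item[(c)] every point of either boundary lies within $3\,d_H(\m,\m')$ of the other boundary.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Let $k\ge2$, $N\ge k+3$ and $\epsilon+\sigma>\delta$.
Each of the classes (A) and (B) contains two connected $C^\infty$ manifolds with a common $(\epsilon,\sigma)$-sample, one with one boundary component and the other with two.
In class (A), they can be chosen homotopy equivalent, with $\reach(\m)$ and $\reach(\m')$ as large as desired.
\end{theorem}

\begin{corollary}\label{cor}
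If $\epsilon+\sigma\le\delta$, two surfaces of class (A) or (B) with a common $(\epsilon,\sigma)$-sample are homeomorphic.
If $\epsilon+\sigma\le\delta/3$, two manifolds of class (A) with a common $(\epsilon,\sigma)$-sample have homotopy equivalent boundaries.
Both statements hold in every codimension.
\end{corollary}

At the density used in~\cite{WW}, the mod $2$ Betti numbers $\beta_j$ of the boundary can be read from the offset, without deciding which data points lie near the boundary.

\begin{theorem}\label{offset}
Let $\m$ be a connected $k$-manifold, let $0<\epsilon<\theta(\m)/2$, and let $\xs\subset\m$ be $\epsilon/2$-dense. Put
\[
U=\bigcup_{x\in\xs}B_\epsilon(x),\qquad
V=\bigcup_{x,y\in\xs,\ \|x-y\|>3\epsilon}B_\epsilon(x)\times B_\epsilon(y).
\]
Use $\Z/2$ coefficients. For $a\in H_j(U)$ and $b\in H_{k-j}(U)$, set $q_j(a,b)=0$ if $a\times b$ lies in the image of $H_k(V)\to H_k(U\times U)$, and $q_j(a,b)=1$ otherwise.
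Then $q_j$ is bilinear. If $r_j$ denotes its rank, then
\[
\beta_j(\partial\m)=\beta_j(U)+\beta_{k-1-j}(U)-r_j-r_{j+1}.
\]
\end{theorem}

The sets $U$, $V$ and $U\times U$ are finite unions of convex sets, so the right side can be computed from their nerves by linear algebra.
The next example, a variant of the semicircle in~\cite{WW}, lies well outside the sampling conditions of~\cite{WW,Tight} but within that of Theorem~\ref{stability}.

\begin{example}\label{semicircles}
Let $\m=\{(\cos\phi,\ \sin\phi-1/\sqrt2):0\le\phi\le\pi\}$, and let $\m'$ be its reflection in the horizontal axis.
Both semicircles and both boundaries have reach $1$.
The two points $(\pm1/\sqrt2,0)$ lie on both curves. They are $0.77$-dense in each, because $2\sin(\pi/8)<0.77$.
For comparison, \cite{WW} requires a density below $1/4$, and the condition of \cite{Tight} for sets of positive reach requires $\sqrt2-1$.
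The boundaries are $\{(\pm1,-1/\sqrt2)\}$ and $\{(\pm1,1/\sqrt2)\}$, which are at distance $\sqrt2$.
So each boundary lies entirely outside the neighborhood of the other on which the reach guarantees a projection.
\end{example}

\section{Proofs of the main results}

Lemma~\ref{widthlemma} relates the width to the hypotheses of~\cite{WW}.
Lemmas~\ref{equiv}--\ref{location} prove Theorem~\ref{stability}, and Lemma~\ref{band} supplies the main example for Theorem~\ref{lower}.
We prove Theorem~\ref{offset} last.

\begin{lemma}\label{widthlemma}
If $\m$ is a $C^2$ submanifold with boundary, then $\theta(\m)\ge\min\{\reach(\m),\reach(\partial\m)\}$.
If $\m$ is a compact $C^2$ submanifold with corners, then $\theta(\m)>0$.
\end{lemma}

\begin{proof}
For the first claim, let $(x,y)$ be a double normal.
If one of the points, say $x$, is interior, then $\Nor(\m,x)$ is a linear space and so contains $y-x$.
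Now (F3) with $v=y-x$ gives $\|y-x\|\ge2\reach(\m)$.
If both points lie on $\partial\m$, then $y-x$ is orthogonal to the linear space $T_x(\partial\m)\subset\Tan(\m,x)$.
Now (F3) for $\partial\m$ gives $\|y-x\|\ge2\reach(\partial\m)$.

A submanifold with corners is locally parametrized by $C^2$ embeddings $\psi$ of relatively open convex subsets of $[0,\infty)^k$.
By convexity, $d\psi_a(b-a)\in\Tan(\m,\psi(a))$.
Locally, this vector differs from $\psi(b)-\psi(a)$ by $O(\|\psi(b)-\psi(a)\|^2)$.
Compactness and (F4) give $\reach(\m)>0$.

Suppose there are double normals $(x_i,y_i)$ whose lengths tend to $0$.
Pass to a subsequence along which $x_i$ and $y_i$ tend to a point $p$, and $v_i=(x_i-y_i)/\|x_i-y_i\|$ tends to a unit vector $v$.
Then $v$ lies in $T_p\m$, the linear span of $\Tan(\m,p)$.
Fix $0<s<\reach(\m)$.
By (F2), $\pi_\m(x_i+sv_i)=x_i$ and $\pi_\m(y_i-sv_i)=y_i$.
In the limit, (F1) and (F2) give $\pm v\in\Nor(\m,p)$.
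So $v$ is orthogonal to $T_p\m$, a contradiction.
\end{proof}

The next lemma is standard.

\begin{lemma}\label{equiv}
Let $K,K'$ be compact sets with $d_H(K,K')<\min\{\reach(K),\reach(K')\}$.
Then $f=\pi_{K'}|_K$ and $g=\pi_K|_{K'}$ are homotopy inverses.
\end{lemma}

\begin{proof}
The segment from $x$ to $gf(x)$ has both ends in $K$ and has length at most $2d_H(K,K')$.
So it stays within $d_H(K,K')$ of $K$.
Applying $\pi_K$ to these segments gives $gf\simeq\mathrm{id}$. Likewise $fg\simeq\mathrm{id}$.
\end{proof}

\begin{lemma}\label{push}
If $\reach(\m)>0$ and $0<t<\wid(\m)$, then the inclusion $C_t(\m)\to C_0(\m)$ is a weak homotopy equivalence.
\end{lemma}

\begin{proof}
Fix $s_0>0$ with $s_0\operatorname{diam}(\m)<\reach(\m)$.
For $(x,y)\in C_0(\m)$ and $0\le s\le s_0$, put $v=x-y$ and
\[
T_s(x,y)=(x_s,y_s)=\big(\pi_\m(x+sv),\ \pi_\m(y-sv)\big).
\]
This is continuous in $(s,x,y)$, and $T_0$ is the identity.
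The point $x_s$ is at least as close to $x+sv$ as $x$ is, so $\|x_s-x\|^2\le2s\langle x_s-x,v\rangle$.
Similarly $\|y_s-y\|^2\le-2s\langle y_s-y,v\rangle$.
For $s>0$, adding these gives
\[
\langle x_s-y_s,v\rangle\ \ge\ \|v\|^2+\frac{\|x_s-x\|^2+\|y_s-y\|^2}{2s}.
\]
Hence $\|x_s-y_s\|\ge\|x-y\|$, and the homotopy $T_s$ preserves both $C_0(\m)$ and $C_t(\m)$.
Equality forces $x_s=x$ and $y_s=y$, in which case $(x,y)$ is a double normal by (F2).

Let $0<c\le t$.
The compact set of pairs with $c\le\|x-y\|\le t$ contains no double normal.
On this set, $T_{s_0}$ therefore increases the distance by at least a positive constant.
It follows that every compact subset of $C_0(\m)$ is carried into $C_t(\m)$ by some iterate of $T_{s_0}$.
So every map of a disk into $C_0(\m)$ with boundary in $C_t(\m)$ is homotopic, through such maps, to a map into $C_t(\m)$.
This proves the lemma.
\end{proof}

Now let $\m$, $\m'$ and $f$ be as in Theorem~\ref{stability}.
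By Lemma~\ref{equiv}, $f$ is a homotopy equivalence, and the components it matches are at Hausdorff distance at most $d_H(\m,\m')$.
Passing to a component decreases neither the width nor, by (F4), the reach.
So we may assume that $\m$ and $\m'$ are connected.
Choose $\eta$ with
\[
d_H(\m,\m')<\eta<\min\{\theta(\m),\theta(\m')\}.
\]
The map $f$ moves points by less than $\eta$, so it cannot identify two points that are more than $2\eta$ apart.
We obtain $G$-equivariant maps of pairs
\begin{equation}\label{zigzag}
D_0(\m)\ \xleftarrow{\ \iota\ }\ D_{2\eta}(\m)\ \xrightarrow{\ F=f\times f\ }\ D_0(\m'),
\end{equation}
where $\iota$ is the inclusion.
By Lemma~\ref{push}, $\iota$ induces isomorphisms in homology and cohomology with any local coefficients on $\m\times\m$.
Let $u$ and $u'$ be the Thom classes in (T1).

\begin{lemma}\label{thom}
We have $k=k'$, $F^*u'=\iota^*u$, and $f^*w_i(\m')=w_i(\m)$ for all $i$.
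\end{lemma}

\begin{proof}
This is an argument of Borsuk--Ulam type.
We use Borel cohomology with $\Z/2$ coefficients,
\[
H_G^*(X,A)=H^*(S^\infty\times_GX,\ S^\infty\times_GA).
\]
The Serre spectral sequence over $\R P^\infty$ shows that $\iota^*$ is an isomorphism on $H_G^*$.
Together with (T1), it also shows that $H^i_G(D_0(\m))=0$ for $i<k$, and that
\[
H_G^k(D_0(\m))\longrightarrow H^k(D_0(\m))=\Z/2
\]
is an isomorphism.
The same holds for $\m'$. Let $\tilde u'\in H_G^{k'}(D_0(\m'))$ be the lift of $u'$.

A point of the diagonal of $\m'$ is fixed by $G$, so $\tilde u'$ restricts there to a class in $H^{k'}(\R P^\infty)$.
We claim that this class is nonzero.
The diagonal is path connected, so it suffices to consider the origin of a chart $\R^{k'}\subset\m'$.
The map
\[
(\R^{k'},\R^{k'}\setminus\{0\})\to D_0(\m'),\qquad v\mapsto(-v,v),
\]
is equivariant for the antipodal action.
If we forget the action, it is homotopic to $v\mapsto(0,v)$, so it pulls $u'$ back to the generator.
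It therefore pulls $\tilde u'$ back to the Thom class of the sum of $k'$ tautological line bundles over $\R P^\infty$.
The restriction of that class to the zero section is the $k'$-th power of the generator of $H^1(\R P^\infty)$, which proves the claim.

Since $F$ maps the diagonal into the diagonal, $F^*\tilde u'$ has a nonzero restriction to a diagonal point of $\m$.
Thus $H_G^{k'}(D_0(\m))\neq0$, and so $k'\ge k$.
Exchanging the two manifolds gives $k=k'$.
Now $F^*\tilde u'$ is the nonzero element of $H^k_G(D_{2\eta}(\m))$, whence $F^*u'=\iota^*u$.
Applying $\mathrm{Sq}^i$ to this identity gives
\[
p_1^*f^*w_i(\m')\smile\iota^*u=p_1^*w_i(\m)\smile\iota^*u,
\]
and (T1) finishes the proof.
\end{proof}

\begin{lemma}\label{homology}
We have $H_j(\partial\m;\Z)\cong H_j(\partial\m';\Z)$ for all $j$.
\end{lemma}

\begin{proof}
Fix $n\ge2$. Let $K_j$ be the kernel of $H_j(\m;\Z/n)\to H_j(\m,\partial\m;\Z/n)$, and define $K_j'$ in the same way.
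The ring $\Z/n$ is injective as a module over itself, so $H^{k-j}(\m;\Or)=\operatorname{Hom}(H_{k-j}(\m;\Or),\Z/n)$.
By (T2),
\begin{equation}\label{radical}
K_j=\{a:\ a\cdot b=0\text{ for all }b\in H_{k-j}(\m;\Or)\}.
\end{equation}
By Lemma~\ref{thom}, $f^*\Or'\cong\Or$.
So $f$ induces isomorphisms with these twisted coefficients as well.

Let $a\in K_j$ and $b\in H_{k-j}(\m;\Or)$.
The image of $a\times b$ vanishes in the homology of $D_0(\m)$, and hence in that of $D_{2\eta}(\m)$.
Applying $F$ gives $f_*a\cdot f_*b=0$.
Every class in $H_{k-j}(\m';\Or')$ has the form $f_*b$, so $f_*a\in K_j'$.
Thus the orders of these finite groups satisfy $|K_j|\le|K_j'|$, and by symmetry they are equal.

The exact sequence of $(\m,\partial\m)$ and duality give
\begin{equation}\label{count}
|H_j(\partial\m;\Z/n)|=\frac{|K_j|\,|K_{j+1}|\,|H^{k-1-j}(\m;\Or)|}{|H_{j+1}(\m;\Z/n)|}.
\end{equation}
Each factor on the right is the same for $\m'$.
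So $|H_j(\partial\m;\Z/n)|=|H_j(\partial\m';\Z/n)|$ for all $j$ and $n$.

These orders determine the finitely generated groups $A_j=H_j(\partial\m;\Z)$.
Indeed, by the universal coefficient theorem,
\[
|H_j(\partial\m;\Z/n)|=|A_j/nA_j|\;|\operatorname{Tor}(A_{j-1},\Z/n)|.
\]
Once $A_{j-1}$ is known, this gives $|A_j/nA_j|$ for all $n$.
For a prime $p$, the difference $\log_p|A_j/p^mA_j|-\log_p|A_j/p^{m-1}A_j|$ is the rank of $A_j$ plus the number of summands $\Z/p^e$ with $e\ge m$.
These differences determine $A_j$, and we conclude by induction on $j$.
\end{proof}

\begin{lemma}\label{location}
Every $z\in\partial\m'$ satisfies $d(z,\partial\m)<3\eta$.
\end{lemma}

\begin{proof}
Choose $x\in\m$ with $\|x-z\|<\eta$.
We first show that $W=\m'\cap B_\eta(x)$ is path connected.
Each component of $W$ contains a point $p$ at which the distance to $x$ has a local minimum on $\m'$.
Then $x-p\in\Nor(\m',p)$, and (F2) gives $p=f(x)$.
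So $W$ is a connected open subset of a manifold, and there is a path $c$ in $W$ from $f(x)$ to $z$.

Suppose that $L=\{y\in\m:\|y-x\|\le2\eta\}$ is disjoint from $\partial\m$. Consider
\[
h:(\m,\m\setminus L)\to D_{2\eta}(\m),\qquad h(y)=(x,y).
\]
Since $L$ is a compact subset of $\m^\circ$, there is a fundamental class in $H_k(\m,\m\setminus L;\Z/2)$, and it restricts to the generator at $x$.
By (T1), $h^*\iota^*u$ takes the value $1$ on this class.
Lemma~\ref{thom} then gives $(Fh)^*u'\ne0$.

On the other hand, $f(y)\notin W$ when $y\notin L$.
So $y\mapsto(c(s),f(y))$ is a homotopy of maps of pairs from $Fh$ to the map $y\mapsto(z,f(y))$.
The latter factors through $(\m',\m'\setminus\{z\})$, which has zero cohomology because $z$ is a boundary point.
This contradiction shows that $L$ meets $\partial\m$.
\end{proof}

Lemmas~\ref{equiv}, \ref{thom} and~\ref{homology} prove parts (a) and (b) of Theorem~\ref{stability}.
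Part (c) follows from Lemma~\ref{location} by symmetry, on letting $\eta$ decrease to $d_H(\m,\m')$.
We turn to the lower bound.

\begin{lemma}\label{band}
Let $a>0$ and $R\ge10a$, and put $\Phi(\phi,s)=(Re^{2i\phi},se^{i\phi})\in\mathbb{C}^2$.
The M\"obius band $\m=\Phi(\R\times[-a,a])$ satisfies $\reach(\m)\ge R/10$ and $\reach(\partial\m)\ge a$.
\end{lemma}

\begin{proof}
Translations in $\phi$ are induced by isometries of $\mathbb{C}^2$, and $\Phi(\phi+\pi,-s)=\Phi(\phi,s)$.
So to check (F4) for $\m$, we may take $x=\Phi(0,s)$ and $y=\Phi(\phi,s')$ with $|\phi|\le\pi/2$.
Put $\ell=\|y-x\|$. Then
\[
\ell\ge2R|\sin\phi|\ge R|\phi|,\qquad |s'-s|\le\ell+a|\phi|\le2\ell.
\]
The curve $t\mapsto\Phi(t\phi,s+t(s'-s))$, $0\le t\le 1$, lies in $\m$.
Its initial velocity $v=(2iR\phi,\ s'-s+is\phi)$ therefore belongs to $\Tan(\m,x)$. We have
\[
y-x-v=\Big(R(e^{2i\phi}-1-2i\phi),\ \ s'(e^{i\phi}-1-i\phi)+i(s'-s)\phi\Big),
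\]
and hence
\begin{equation}\label{taylor}
\|y-x-v\|\le2R\phi^2+\tfrac12a\phi^2+2\ell|\phi|\le5\ell^2/R.
\end{equation}
By (F4), $\reach(\m)\ge R/10$.

For the boundary, take $x=\Phi(0,a)$ and $y=\Phi(\phi,a)$ with $|\phi|\le\pi$.
If $|\phi|\le\pi/2$, then $v$ is tangent to $\partial\m$, and the bound in \eqref{taylor} is at most $\ell^2/(2a)$.
If $|\phi|\ge\pi/2$, then $\sin^2\phi\ge\cos^2(\phi/2)$, so
\[
\ell^2=4R^2\sin^2\phi+4a^2\sin^2(\phi/2)\ge4a^2.
\]
In this case $d(y-x,\Tan(\partial\m,x))\le\ell\le\ell^2/(2a)$.
By (F4), $\reach(\partial\m)\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We give two constructions.

\emph{A twist that the sample misses.}
Let $0<a<\epsilon+\sigma$ and $R\ge10a$.
Let $\m$ be the band of Lemma~\ref{band}, and let $\m'=\{(Re^{i\phi},s):\phi\in\R,\ s\in[-a,a]\}$.
The reach of a product is the smaller of the reaches of its factors.
So the annulus $\m'$ has reach $R$, and its boundary has reach $a$.
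Both surfaces contain the circle $Z=\{(Re^{i\phi},0)\}$ and lie within distance $a$ of it.
For $k\ge3$, replace $\m$, $\m'$ and $Z$ by their products with a round $(k-2)$-sphere of radius $R$.
These products lie in $\R^{k+3}$ and satisfy the same bounds.
The boundary $\partial\m$ has one component, the boundary $\partial\m'$ has two, and both manifolds deformation retract to $Z$.

Let $\sigma_0=\min\{\sigma,a\}$, and let $S$ be the closed $\sigma_0$-neighborhood of $Z$.
Every point of $S$ is within $\sigma$ of both manifolds.
Every point of either manifold is within $a-\sigma_0<\epsilon$ of $S$.
So a sufficiently fine finite subset of $S$ is a common $(\epsilon,\sigma)$-sample.

For class (A), take $a=\delta$ and any $R\ge10a$.
For class (B) with $\epsilon+\sigma>\omega/2$, take $a=\omega/2$ and $R\ge10\max\{a,\tau\}$.
Both widths are then at least $\omega$ by Lemma~\ref{widthlemma}.

\emph{A hole that the sample misses.}
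It remains to treat class (B) with $\epsilon+\sigma>\tau$.
In $\R^k$, put $R=\tau+\omega$ and
\[
\m=\{x:\|x\|\le R\},\qquad\m'=\{x:\tau\le\|x\|\le R\}.
\]
The ball has infinite reach and width $2R$.
The shell has reach $\tau$.
Its double normals are the diameters of the outer sphere and the radial segments of length $R-\tau$, so its width is $\omega$.
Let $\sigma_0=\min\{\sigma,\tau\}$.
As before, a sufficiently fine finite subset of $\{x:\tau-\sigma_0\le\|x\|\le R\}$ is a common $(\epsilon,\sigma)$-sample.
\end{proof}

\begin{remark}
In~\cite{WW}, both reaches must strictly exceed $\delta$, and the projection of $\m\cap B_\delta(p)$ to $T_p\m$ must be a diffeomorphism onto its image.
The first construction meets these requirements if we take $\delta<a<\epsilon+\sigma$ and $R$ large.
Indeed, by the formula for $\Phi$ and by \eqref{taylor}, all tangent spaces and chords of $\m\cap B_\delta(p)$ then make an angle $O(a/R)$ with $T_p\m$, and the same holds for $\m'$.

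The second construction shows that Theorem~\ref{stability}(c) also fails at the threshold.
There $d_H(\m,\m')=\tau$, while $d_H(\partial\m,\partial\m')=\omega$ can be arbitrarily large.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main} and Corollary~\ref{cor}]
Every member of either class has $\theta(\m)\ge\delta$. For class (A), this is Lemma~\ref{widthlemma}.
Two manifolds with a common $(\epsilon,\sigma)$-sample satisfy $d_H(\m,\m')<\epsilon+\sigma$, by the triangle inequality and compactness.
So (i) implies (ii) by Theorem~\ref{stability}.
Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{lower}.

A compact connected surface is classified by its Euler characteristic, its orientability and its number of boundary components.
Theorem~\ref{stability}, applied to each pair of matched components, shows that these agree.
This proves the first statement of the corollary.
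For the second, Theorem~\ref{stability} shows that the boundaries are both empty or satisfy $d_H(\partial\m,\partial\m')<\delta$.
In the latter case Lemma~\ref{equiv} applies to them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{offset}]
Write $\theta=\theta(\m)$ and $\pi=\pi_\m$.
Let $x\in\xs$ and $z\in B_\epsilon(x)$, and put $p=\pi(z)$ and $h=\|z-p\|<\epsilon$.
By (F2) and (F3),
\begin{equation}\label{proj}
\epsilon^2>\|z-x\|^2\ge h^2+(1-h/\theta)\,\|p-x\|^2.
\end{equation}

We first repeat the retraction argument of~\cite{NSW,WW}, which needs only the reach.
If $\|p-x\|<\epsilon$, the segment from $z$ to $p$ lies in $B_\epsilon(x)$.
Otherwise \eqref{proj} gives $h<\epsilon^2/\theta<\epsilon/2$, and the segment lies in the $\epsilon$-ball about a data point within $\epsilon/2$ of $p$.
So $U$ deformation retracts to $\m$ along these segments, and we may identify their homology groups.

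Since $h/\theta<1/2$, inequality \eqref{proj} also gives $\|p-x\|<\sqrt2\,\epsilon$.
As $2\sqrt2<3$, it follows that $(\pi\times\pi)(V)\subset C_0(\m)$.
The density of $\xs$ gives $C_{4\epsilon}(\m)\subset V$.
Thus the image of $H_k(V)$ in $H_k(\m\times\m)$ lies between the images of $H_k(C_{4\epsilon}(\m))$ and $H_k(C_0(\m))$.
These two images coincide by Lemma~\ref{push}, because $4\epsilon<\wid(\m)$.
By the exact sequence of the pair $D_0(\m)$, we get $q_j(a,b)=a\cdot b$, which is bilinear.
Finally, \eqref{radical} with $n=2$ gives $\dim K_j=\beta_j(U)-r_j$, and \eqref{count} becomes the stated formula.
\end{proof}

\section{Examples}

We illustrate the results on the two shapes considered in~\cite{WW} and on a manifold with corners.

\paragraph{Sampling parameters.}
The cylinder of radius $1$ and height $1$ has reach $1$.
Its shortest double normals are its vertical segments, so $\theta=1/2$.
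The cube $[0,1]^k$ has infinite reach and width $1$, so again $\theta=1/2$, although its boundary has reach $0$ for $k\ge2$.
In each case, any noise-free $1/2$-dense sample determines the dimension and the homology of the boundary, among all manifolds with $\theta\ge1/2$.

\paragraph{Homology computation.}
For a connected surface with nonempty boundary we have $r_0=0$.
Theorem~\ref{offset} then says that the number of boundary circles is $1+\beta_1(U)-r_1$.
The table shows how $r_1$ separates surfaces whose offsets are homotopy equivalent.
\begin{center}
\begin{tabular}{lccc}
 & $\beta_1(U)$ & $r_1$ & boundary circles\\ \hline
cylinder & 1 & 0 & 2\\
M\"obius band & 1 & 1 & 1\\
pair of pants & 2 & 0 & 3\\
torus with a disk removed & 2 & 2 & 1
\end{tabular}
\end{center}

\section{Discussions}

We have shown that the parameter $\delta$ of~\cite{WW} is the exact density threshold for the homology of the boundary, and that the reach of the boundary can be replaced by half the width.
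Several questions remain.

First, we have not found the threshold for the \emph{homotopy type} of the boundary in dimension $k\ge3$.
In class (A), with $N\ge k+3$, it lies between $\delta/3$ and $\delta$ by Corollary~\ref{cor} and Theorem~\ref{lower}.
Our proof at the threshold does not produce a map between the two boundaries, so it does not compare their fundamental groups.

Second, Theorem~\ref{offset} gives an explicit computation only for noise-free samples at densities finer than $\theta(\m)/4$.
It would be useful to have an efficient algorithm in the whole range of Theorem~\ref{main}.

Third, our lower bounds concern guarantees based on density and noise alone.
The positive results apply to a random sample once it is dense enough, but we do not determine the least number of independent uniform points that suffices.

\end{document}
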